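# One Lemma for the Law-Oracle Theorem

Claude

*Autonomous unpublished manuscript*

**Response Classes, Kernel Exchange, and Terminal Channels**

## Abstract

A controller may repeat noisy tests freely, although the first use of one test can open or close access to others. The main theorem of *Causal Self-Diagnosis with Noisy Tests* identifies the limits of its decision channels with mixtures of noiseless legal trees. It also characterizes reliable diagnosis and the limiting Bayes loss. The existing proof uses a common-tape coupling for necessity and a separate likelihood analysis for sufficiency.

We prove the theorem under the same hypotheses from one lemma: two families of tests that partition the states in the same way can approximate each other's policies. The noisy tests and their oracle are such a pair, so necessity is sufficiency with the two families interchanged. The only limit theorem required is the weak law of large numbers.

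**Status.** The theorem belongs to [3]; the contribution is the proof. It has not been refereed or machine-checked.

## Contents

1. A converse without a second argument
2. Earlier work and scope of the claim
3. The testing contract
4. Exchanging kernels with the same classes
5. Terminal channels and reliable diagnosis
6. Conclusions and boundaries

Appendix A. Proof ledger

## 1 A converse without a second argument

Suppose two instruments offer the same tests under the same access rule. Their noise levels and even their output alphabets differ. On each test, however, they confuse exactly the same pairs of states. The owner of either instrument can then follow instructions written for the other: repeat the requested test, estimate the state, and produce the response that the other instrument would give. The estimate need only be right up to the confusion they share. The extra readings cost no access, since they are repeats.

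This procedure does not ask which instrument is better. If one is noiseless, it shows both that the noisy instrument can approach noiseless performance and that it cannot exceed it.

We use this symmetry to prove the main result of [3], which is stated there in two parts: the actual-law characterization (Theorem 6.1) and the terminal-channel closure (Theorem 6.2). Zero likelihoods, arbitrary availability of new tests, private randomization, and unbounded stopping times are all retained.

## 2 Earlier work and scope of the claim

The closest work is [3], which has the only earlier proof of the full statement known to us. It generates noisy responses from oracle answers in one direction and decodes oracle answers from repeated readings in the other. Both operations are instances of the construction below, and we owe them to that paper. Our observation is that one estimate covers both, and covers unbounded stopping as well.

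The ingredients are classical. Imitating one experiment by randomizing the output of another goes back to Blackwell [2], and its approximate form to Le Cam [8]. Estimating a parameter and then resampling is a standard device in that theory. Torgersen [11] studies how replicated experiments approach total information, and Renou and Venel [10] compare experiments under control.

Repeating each query of a decision tree to suppress noise is standard [4]. Ben-David and Blais [1] simulate noisy bit oracles of different biases by one another, a binary antecedent of our lemma. The view of a randomized policy as a lottery over deterministic ones is associated with Kuhn [7]. Main and Randour [9] prove a general convex-hull theorem of that kind.

Two recent papers treat neighboring models. Zhang and Xu [12] bound the error of a distinguishing tree whose nodes are noisy tests. Kazeminajafabadi and coauthors [6] study identification when irreversible probes foreclose evidence. No result cited in this section is assumed below.

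## 3 The testing contract

This section restates the model of [3, Section 6].

### 3.1 Tests and policies

The state set $H$ and decision set $\mathcal D$ are finite and nonempty. The library $\mathcal E$ has $m<\infty$ tests. A *kernel family* $K$ gives each test $e$ a finite alphabet and a probability vector $K_e(\cdot\mid h)$ for each $h\in H$. Entries may vanish. The state never changes. Given the state, the controller's coins, and the past, a reading of $e$ has law $K_e(\cdot\mid h)$.

Let $J$ be the set of tests read so far, initially empty. Reading $e$ is legal when $A(J,e)=1$, and it replaces $J$ by $J\cup\{e\}$. The predicate $A$ is arbitrary except that $A(J,e)=1$ for $e\in J$. A report is legal at any time.

A *policy* uses its past responses and private coins, which are independent of the state and noise, to choose a legal test or stop with a report in $\mathcal D$. Fix $d_0\in\mathcal D$. A rule that is defined or legal only almost surely is completed by reporting $d_0$ wherever it lacks a legal instruction. This changes none of its probabilities.

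For a completed run $t=(e_1,y_1,\dots,e_n,y_n,d)$, the chain rule gives

$$\mathbb P^K_h(t)=c(t)\prod_{s=1}^n K_{e_s}(y_s\mid h). \tag{1}$$

Here $c(t)$ is the probability, over the coins, that the policy chooses $e_1,\dots,e_n,d$ when fed $y_1,\dots,y_n$. It depends on neither $h$ nor $K$.

Let $\tau$ count the readings. A policy is *terminating* if $\tau<\infty$ almost surely under every state, and *bounded* if $\tau$ has a deterministic bound. Its *channel* is $Q(d\mid h)=\mathbb P^K_h(\text{report } d)$. Write

$$\mathrm{Bd}(K)\subseteq\mathrm{Term}(K)$$

for the sets of channels of bounded and terminating policies. Closures refer to the distance $\|Q-Q'\|=\max_h\|Q(\cdot\mid h)-Q'(\cdot\mid h)\|_{\mathrm{TV}}$.

### 3.2 Classes and oracle trees

Two states lie in the same *$e$-class* when their vectors $K_e(\cdot\mid h)$ are equal. Let $r_e(h)$ denote the class of $h$.

For nonempty $C\subseteq H$, a *tree at $(J,C)$* is either a report, or a legal test $e\notin J$ together with a tree at $(J\cup\{e\},C\cap R)$ for each $e$-class $R$ meeting $C$. Following the branches $R=r_e(h)$ computes a function $C\to\mathcal D$. Let $\mathcal F$ be the set of functions computed by trees at $(\varnothing,H)$, and set

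$$Q_f(d\mid h)=\mathbf 1\{f(h)=d\},\qquad \mathcal P=\operatorname{conv}\{Q_f:f\in\mathcal F\}.$$

Since $\mathcal F$ is finite, $\mathcal P$ is compact.

## 4 Exchanging kernels with the same classes

**Lemma 4.1 (Exchange).** *If two kernel families $K$ and $K'$ have the same classes for every test, then $\mathrm{Term}(K')\subseteq\overline{\mathrm{Bd}(K)}$.*

*Proof.* Imitate one $K'$-reading of $e$ as follows. Take $k$ consecutive $K$-readings of $e$. Let $\hat h$ be a state whose vector $K_e(\cdot\mid\hat h)$ is nearest to their empirical frequencies in the maximum norm, with a fixed rule for ties. Draw the response from $K'_e(\cdot\mid\hat h)$ using new coins.

Let $\eta_k$ be the largest probability, over $e$ and $h$, that $\hat h\notin r_e(h)$. There are finitely many vectors, so $\eta_k\to0$ by the weak law of large numbers. Given the past, the imitated response has a law $L_e(\cdot\mid h)$ that depends only on $e$ and $h$. Because $K'_e$ is constant on $r_e(h)$,

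$$L_e(y\mid h)\ge(1-\eta_k)\,K'_e(y\mid h). \tag{2}$$

Take a terminating $K'$-policy with channel $Q'$. Run it on imitated responses, and report $d_0$ if it asks for more than $N$ of them. This is a $K$-policy with at most $Nk$ readings. It is legal because the added readings are repeats, which leave $J$ unchanged. Call its channel $Q$.

Apply (1) to $L$ and to $K'$, use (2), and sum over runs with at most $N$ responses that end in $d$:

$$Q(d\mid h)\ge(1-\eta_k)^N\,\mathbb P^{K'}_h(\tau\le N,\ \text{report } d).$$

The right side is also at most $Q'(d\mid h)$. The two probability vectors therefore share mass at least $(1-\eta_k)^N\,\mathbb P^{K'}_h(\tau\le N)$. Since $\|p-q\|_{\mathrm{TV}}=1-\sum_d\min\{p(d),q(d)\}$,

$$\|Q-Q'\|\le N\eta_k+\max_h\mathbb P^{K'}_h(\tau>N). \tag{3}$$

Choose $N$ to make the last term small, and then $k$ to make the first small. □

## 5 Terminal channels and reliable diagnosis

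**Theorem 5.1 (Attainable channels; [3, Theorem 6.2]).** $\mathrm{Term}(K)\subseteq\mathcal P=\overline{\mathrm{Bd}(K)}$.

*Proof.* Let $O$ be the kernel family in which test $e$ returns $r_e(h)$ with certainty. A bounded $O$-policy is a lottery over finitely many deterministic policies. Each of these is a tree once its repeats are omitted, since a repeat returns a known answer and preserves $J$. Conversely, a lottery over trees is an $O$-policy with at most $m$ readings. Thus $\mathrm{Bd}(O)=\mathcal P$.

The families $K$ and $O$ have the same classes. Apply Lemma 4.1 once in each direction:

$$\mathrm{Term}(K)\ \subseteq\ \overline{\mathrm{Bd}(O)}\ =\ \mathcal P\ \subseteq\ \mathrm{Term}(O)\ \subseteq\ \overline{\mathrm{Bd}(K)}.$$

Finally, $\overline{\mathrm{Bd}(K)}\subseteq\mathcal P$, because $\mathrm{Bd}(K)\subseteq\mathrm{Term}(K)$ and $\mathcal P$ is closed. □

### 5.1 Labels and losses

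For a label $\ell$ on $H$, take $\mathcal D=\ell(H)$, as any other report is always wrong. Put $\mathrm{err}_h=1-Q(\ell(h)\mid h)$. For a general $\mathcal D$, a prior $\pi$, and a real loss $g(d,h)$, let $B_N$ be the optimal Bayes loss with at most $N$ readings.

The oracle recursions of [3] are

$$W(J,C)=[\ell\text{ is constant on }C]\ \vee\ \bigvee_e\bigwedge_R W(J\cup\{e\},C\cap R),$$

$$V(J,C)=\min\Big\{\min_d\sum_{h\in C}\pi(h)g(d,h),\ \ \min_e\sum_R V(J\cup\{e\},C\cap R)\Big\}.$$

In both, $e$ ranges over legal tests outside $J$, and $R$ over the $e$-classes meeting $C$. With no such test, only the first alternative remains. The recursions follow the definition of a tree, whose subtrees can be chosen separately. Induction on $|\mathcal E\setminus J|$ therefore gives

$$W(\varnothing,H)\iff\ell\in\mathcal F,\qquad V(\varnothing,H)=\min_{f\in\mathcal F}\sum_h\pi(h)g(f(h),h). \tag{4}$$

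**Theorem 5.2 (Diagnosis and limiting loss; [3, Theorem 6.1]).** *The following are equivalent:*

1. *$W(\varnothing,H)$ holds.*
2. *Bounded policies make $\max_h\mathrm{err}_h$ arbitrarily small.*
3. *Terminating policies make $\max_h\mathrm{err}_h$ arbitrarily small.*

*If they fail, every terminating policy has $\sum_h\mathrm{err}_h\ge1$. For every prior and loss, $B_N\to V(\varnothing,H)$. The optimal randomized minimax loss with at most $N$ readings tends to $\min_{Q\in\mathcal P}\max_h\sum_dQ(d\mid h)g(d,h)$.*

*Proof.* If condition 1 holds, then $Q_\ell\in\mathcal P=\overline{\mathrm{Bd}(K)}$. This gives condition 2, and hence condition 3.

If condition 1 fails, every $f\in\mathcal F$ mislabels some state. The linear inequality $\sum_h\mathrm{err}_h\ge1$ then holds at each $Q_f$, and so on $\mathcal P\supseteq\mathrm{Term}(K)$. Thus condition 3 fails.

Bayes and minimax losses are continuous functions of the channel. As $N$ grows, their optimal values decrease to their infima over $\mathrm{Bd}(K)$, which by Theorem 5.1 are their minima over $\mathcal P$. The Bayes loss is linear, so its minimum occurs at some $Q_f$ and equals $V(\varnothing,H)$ by (4). □

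### 5.2 Sample bounds and the binary case

The proof is also quantitative. Take $K'=O$ and $N=m$ in (3). Every point of $\mathcal P$ is then within $m\eta_k$ of a channel that uses at most $mk$ readings. If the loss has range of width $G$, the excess loss is at most $Gm\eta_k$. Imitating a single tree needs no coins, so deterministic policies suffice in condition 2 and in the Bayes limit.

For an explicit rate we use Hoeffding's inequality [5]: the mean of $k$ independent $[0,1]$-valued variables exceeds its expectation by $u>0$ or more with probability at most $e^{-2ku^2}$. Suppose distinct vectors of each test are at least $\gamma$ apart in the maximum norm, and each alphabet has at most $a$ letters. A wrong class requires some frequency to deviate by at least $\gamma/2$. Hence

$$\eta_k\le 2a\,e^{-k\gamma^2/2}.$$

Inequality (3) holds for any estimator with its own $\eta_k$, including the maximum-likelihood estimator of [3].

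Now let each test report a bit $q_e(h)$ flipped with probability $\varepsilon<1/2$. Its classes are the level sets of $q_e$. A wrong class requires at least half the readings to be flipped, so $\eta_k\le\exp[-2k(1/2-\varepsilon)^2]$. Taking $A$ to be the cumulative-order predicate of [3] recovers that paper's Theorem 5.2, Corollary 5.3, and Theorem 5.4, with the same constants.

## 6 Conclusions and boundaries

For a fixed access rule, the closure of the attainable channels depends on the kernels only through their classes. The oracle is the noiseless family with those classes, and its channels can be read off directly.

The exchange lemma uses the access rule only when it replaces a reading by a block of identical tests. It therefore holds for any prefix-closed set of legal test sequences in which doubling an entry preserves legality. It does not cover readings that consume a budget, and it needs fresh noise on each repeat. The approximating policy depends on the requested accuracy, so no claim is made about one policy running forever.

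## A Proof ledger

| Obligation | Proof in [3] | Present proof |
|---|---|---|
| Noisy policies approach every tree | Maximum-likelihood decoding, affinity bound, and union bound along the tree | Lemma 4.1 |
| Noisy policies stay in $\mathcal P$ | Cached answers and one infinite tape coupling the runs of all states | Lemma 4.1, families interchanged |
| Unbounded stopping | Simultaneous termination and a measurable partition of tapes by report vector | Last term of (3) |
| Extracting trees | Pruning the simulation on a representative tape | Omitting repeats from a bounded noiseless policy |
| Labels and Bayes values | Proved separately from the channel theorem | Read off $\mathcal P$ |

The fourth row is what remains of the earlier tape argument. Coins are still fixed, but only in a finite lottery over policies that are already noiseless.
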